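\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cH{\mathcal{H}}
\newcommand\cF{\mathcal{F}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cB{\mathcal{B}}
\newcommand\cV{\mathcal{V}}
\newcommand\bH{\boldsymbol{H}}
\newcommand\bh{\boldsymbol{h}}
\newcommand\by{\boldsymbol{y}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\om{\overline{m}}
\newcommand\NR{\mathrm{NR}}
\newcommand\PC[1]{\ensuremath{(\mathrm{P}_{#1})}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Primal Condition of Optimal Order \\ for Approachability with Partial Monitoring}
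\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With partial monitoring, a convex set may fail to be approachable although every half-space containing it is. Mannor, Perchet and Stoltz recovered a half-space (or primal) characterization by lifting the game to an infinite-dimensional space, with a non-linear payoff function. We show that a finite-dimensional and bilinear lifting is enough. Let Nature play $k$ statistically indistinguishable mixed actions at once. A closed convex set $\cC\subseteq\R^d$ is approachable if and only if every half-space containing $\cC^k$ is one-shot approachable in this replicated game, for a number $k$ that depends neither on $\cC$ nor on the payoffs. We determine the smallest such $k$ for every $d$ and every indistinguishability relation. It is a combinatorial invariant of the polytopes of indistinguishable actions. If these have dimension at most $\kappa$, it is at most $d(\kappa+1)$, and this value is attained for all $d,\kappa\geq2$. The characterization extends to non-convex targets: a closed set is approachable if and only if each of its powers contains a $B$--set of the corresponding replicated game. For these targets, no fixed $k$ suffices.
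\end{abstract}

\section{Introduction}

\citet{Bla56} asked when a player in a repeated game with vector payoffs can force the average payoff to converge to a given set. With full monitoring and a convex target, his answer reduces the problem to scalar games: the target is approachable exactly when each half-space containing it is. This is called the primal condition.

The reduction fails when the player only receives signals about the actions of his opponent \citep{Per11}. The main theorem of \citet{MPS13} repairs it at a price. Payoffs are replaced by support functions of sets of payoffs, which depend non-linearly on the mixed actions. The half-spaces to be tested lie in an $\mathbb{L}^2$ space, and each of them involves a continuum of directions of the payoff space. For a polytope one direction per facet is enough, but this number is unbounded over the targets of a given game.

So one direction at a time is too few, and all directions at once are enough. In this paper we find how many are needed. We introduce a primal condition of order $k$, which is Blackwell's own condition in a finite game with payoffs in $\R^{dk}$. We prove that a finite order characterizes all approachable closed convex sets, and we identify the optimal order in terms of the signals. In the original payoff space, the result is a theorem of Helly type: a convex set is approachable as soon as every intersection of $k$ half-spaces containing it is.

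\paragraph{Outline.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lit} compares our results with earlier ones. Section~\ref{sec:order} defines the condition of order $k$ and the invariant $N_d(H)$ of a signaling structure $H$. The two main results follow: Section~\ref{sec:convex} shows that the order $N_d(H)$ is sufficient, and Section~\ref{sec:sharp} that it cannot be lowered. Section~\ref{sec:approx} bounds the error made by using a lower order. Section~\ref{sec:closed} treats targets that are not convex. Two auxiliary lemmas are proved in the appendix.

\section{Model and preliminaries}
\label{sec:model}

\subsection*{Model and notation}

The player and Nature have finite action sets $\cI$ and $\cJ$, of cardinalities $I$ and $J$. The payoff function $r:\cI\times\cJ\to\R^d$ is extended bilinearly to mixed actions, and its Euclidean norm is bounded by $M>0$. At stage $t$, actions $i_t$ and $j_t$ are chosen simultaneously and yield $r_t=r(i_t,j_t)$. The player sees only a signal $s_t$ drawn from $H(i_t,j_t)$, where $H:\cI\times\cJ\to\Delta(\cH)$ and $\cH$ is finite. His strategies depend on his past actions and signals; those of Nature may depend on the whole past. We write $\overline a_n$ for the average of the first $n$ terms of a sequence $(a_t)$.

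The \emph{flag} of $y\in\Delta(\cJ)$ is $\bH(y)=\bigl(H(i,y)\bigr)_{i\in\cI}$, and $\cF$ is the polytope of all flags. With $\bh\in\cF$ we associate its \emph{fiber} and the sets of compatible payoffs,
\[
Y_{\bh}=\bigl\{y\in\Delta(\cJ):\bH(y)=\bh\bigr\},
\qquad
\om(x,\bh)=\bigl\{r(x,y):y\in Y_{\bh}\bigr\}.
\]
We put $f=\dim\cF$ and call $\kappa=J-1-f$ the \emph{hidden dimension}. Fibers are polytopes of dimension at most $\kappa$, with equality for the one containing the uniform distribution. With full monitoring, $\kappa=0$. The game is \emph{in the dark} when $f=0$.

All target sets are non-empty and closed. The distance to a set $\cC$ is $d_\cC$, and its support function is $\phi_\cC(u)=\sup_{c\in\cC}\langle u,c\rangle$.

\subsection*{Approachability and its characterizations with full monitoring}

A set $\cE\subseteq\R^d$ is \emph{$(r,H)$--approachable} if, for each $\varepsilon>0$, there are a strategy $\sigma$ of the player and an integer $n_0$ such that, against every strategy $\tau$ of Nature,
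\begin{equation}\label{eq:def}
\mathbb{P}_{\sigma,\tau}\bigl\{\exists\,n\geq n_0:\ d_\cE(\overline r_n)\geq\varepsilon\bigr\}\leq\varepsilon .
\end{equation}
It is \emph{one-shot $r$--approachable} if some $x\in\Delta(\cI)$ satisfies $r(x,y)\in\cE$ for all $y\in\Delta(\cJ)$.

\paragraph{Convex sets.}
With full monitoring, three properties of a closed convex set $\cC$ are equivalent \citep{Bla56}: $\cC$ is approachable; every half-space containing $\cC$ is one-shot approachable (primal condition); for every $y$ there is an $x$ with $r(x,y)\in\cC$ (dual condition).

\paragraph{Closed sets.}
A non-empty closed set $\cB$ is a \emph{$B$--set} for $r$ if every $z\in\R^d$ has a nearest point $\pi\in\cB$ such that, for some $x\in\Delta(\cI)$,
\begin{equation}\label{eq:Bset}
\forall\,y\in\Delta(\cJ),\qquad\langle r(x,y)-\pi,\,z-\pi\rangle\leq0 .
\end{equation}
With full monitoring, a closed set is approachable if and only if it contains a $B$--set (\citealp{Bla56,Hou71,Spi02}; see also \citealp[Section~1.1]{Per14}).

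\section{Related literature and the objective of this paper}
\label{sec:lit}

\subsection*{Known results with partial monitoring}

\paragraph{The dual characterization.}
\citet{Per11} proved that, for a closed convex set $\cC$,
\begin{equation}\label{eq:dual}
\cC\text{ is $(r,H)$--approachable}
\iff
\forall\,\bh\in\cF,\ \exists\,x\in\Delta(\cI),\quad\om(x,\bh)\subseteq\cC .
\end{equation}
Starting from this condition, \citet{MPS14} built efficient strategies for polytopes, and for general convex sets in the so-called bi-piecewise linear games. \citet{KP17} obtained the optimal rates for polytopes. These works use finite-dimensional auxiliary games, under a restriction on the target or on the game.

\paragraph{Primal characterizations.}
Let $\mathcal S$ be the unit sphere of $\R^d$ and let $\Phi(x,y)=\phi_{\om(x,\bH(y))}\in\mathbb{L}^2(\mathcal S)$. Theorem~3 of \citet{MPS13} states that $\cC$ is approachable if and only if every half-space of $\mathbb{L}^2(\mathcal S)$ containing $\{\varphi:\varphi\leq\phi_\cC\}$ is one-shot $\Phi$--approachable. For compact $\cC$, this reads
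\begin{equation}\label{eq:MPS}
\forall\,\psi\in\mathbb{L}^2(\mathcal S),\ \psi\geq0,\qquad
\min_{x}\max_{y}\int_{\mathcal S}\psi\,\Phi(x,y)\leq\int_{\mathcal S}\psi\,\phi_\cC .
\end{equation}
\citet{PQ15} gave a characterization for arbitrary closed sets. It is also infinite-dimensional: it uses $B$--sets in the Wasserstein space of probability measures on $\Delta(\cI)\times\cF$.

\subsection*{Objectives and technical content}

We show that the densities $\psi$ in~\eqref{eq:MPS} can be replaced by measures with at most $\min\{I,N_d(H)\}$ atoms (Theorem~\ref{th:main}). Each test then concerns the value of an ordinary matrix game. The number $N_d(H)$ is optimal for the fibers of each signaling structure, not only in the worst case (Theorem~\ref{th:sharp}). For closed sets, we replace the Wasserstein space by a sequence of finite games with full monitoring (Theorem~\ref{th:closed}). These are characterizations; we make no claim about rates of convergence.

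Several ingredients come from elsewhere. Our replicated game is the game of non-revealing profiles of \citet{Koh75}, as presented in \citet[Section~6]{MPS13}, applied to $k$ copies of a single vector-valued game. Controlling many copies of a system with a common action is also studied for automata \citep{BDGG17}. The use of Helly's theorem in containment problems is classical (see, e.g., \citealp{Kla09,MS20}), and optimality conditions in terms of contact points go back to \citet{Joh48}. Affine maps from one polytope into another, including generic pairs of polygons, were studied by \citet{BCG13}.

Dimension counting alone does not give the exact order. For the upper bound, we enlarge the target to a generic smooth body, whose contacts with the affine images of a fiber can be described combinatorially. For the lower bound, we realize each such contact pattern in a game while keeping control of all the other fibers.

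\section{The primal condition of order $k$}
\label{sec:order}

For $k\geq1$, consider the polytope
\[
\NR_k=\bigl\{\by=(y^1,\ldots,y^k)\in\Delta(\cJ)^k:\ \bH(y^1)=\cdots=\bH(y^k)\bigr\}.
\]
The \emph{replicated game of order $k$} is the following finite game with full monitoring. The player chooses in $\cI$, Nature chooses a vertex of $\NR_k$, and the payoff is
\[
r^{(k)}(x,\by)=\bigl(r(x,y^1),\ldots,r(x,y^k)\bigr)\in(\R^d)^k .
\]
We call $y^1,\ldots,y^k$ the replicas, and we identify a mixed action of Nature with its mean in $\NR_k$.

\begin{definition}
A closed convex set $\cC$ satisfies the \emph{primal condition of order $k$}, denoted by \PC{k}, if every half-space containing $\cC^k=\cC\times\cdots\times\cC$ is one-shot $r^{(k)}$--approachable. That is, for all $u_1,\ldots,u_k\in\R^d$,
\begin{equation}\label{eq:Pk}
\min_{x\in\Delta(\cI)}\ \max_{\by\in\NR_k}\ \sum_{\ell=1}^k\langle u_\ell,r(x,y^\ell)\rangle\ \leq\ \sum_{\ell=1}^k\phi_\cC(u_\ell).
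\end{equation}
\end{definition}

Condition \PC{1} is Blackwell's. Once the flag is fixed, the replicas can be optimized separately, so the inner maximum in~\eqref{eq:Pk} equals $\max_y\sum_\ell\phi_{\om(x,\bH(y))}(u_\ell)$. Hence \PC{k} is~\eqref{eq:MPS} with densities replaced by non-negative measures having at most $k$ atoms. It can also be stated without any lifting.

\begin{proposition}\label{pr:equiv}
For all closed convex sets $\cC$ and all $k\geq1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cC$ satisfies \PC{k};
\item[(ii)] for every $\by\in\NR_k$, there is an $x\in\Delta(\cI)$ with $r(x,y^\ell)\in\cC$ for all $\ell$;
\item[(iii)] every intersection of at most $k$ half-spaces containing $\cC$ is $(r,H)$--approachable.
\end{enumerate}
\end{proposition}

\begin{proof}
Statements (i) and (ii) are Blackwell's primal and dual conditions for $\cC^k$ in the replicated game, so they are equivalent.

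Suppose that (iii) fails for $\bigcap_{\ell\leq k}\{\omega:\langle u_\ell,\omega\rangle\leq b_\ell\}\supseteq\cC$. By~\eqref{eq:dual}, some fiber, with vertex set $\cV$, satisfies
\[
\min_x\ \max_{\ell\leq k,\ v\in\cV}\ \bigl(\langle u_\ell,r(x,v)\rangle-b_\ell\bigr)>0 .
\]
The min-max theorem gives weights $\lambda_{\ell,v}\geq0$ with $\sum_{\ell,v}\lambda_{\ell,v}\bigl(\langle u_\ell,r(x,v)\rangle-b_\ell\bigr)>0$ for all $x$. Write $\sum_v\lambda_{\ell,v}\,v=\mu_\ell\,y^\ell$, with $\mu_\ell=\sum_v\lambda_{\ell,v}$ and $y^\ell$ in the fiber. Then $\sum_\ell\mu_\ell\bigl(\langle u_\ell,r(x,y^\ell)\rangle-b_\ell\bigr)>0$ for all $x$, so (ii) fails.

Finally, assume (iii) and take $u_1,\ldots,u_k$ with all $\phi_\cC(u_\ell)$ finite. The set $\bigcap_\ell\{\omega:\langle u_\ell,\omega\rangle\leq\phi_\cC(u_\ell)\}$ is approachable. By~\eqref{eq:dual}, inequality~\eqref{eq:Pk} holds with the minimum and the maximum exchanged. The min-max theorem gives (i).
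\end{proof}

In particular, \PC{k+1} implies \PC{k}, and an approachable convex set satisfies all these conditions. We now define the order at which they stop getting stronger.

\begin{definition}\label{def:N}
A set $S$ of vertices of a fiber $Y$ is \emph{$d$--admissible} if
\begin{enumerate}
\item[(a)] there are a linear map $A:\R^J\to\R^d$ and vectors $(u_v)_{v\in S}$ of $\R^d$ such that each $v\in S$ is the only maximizer of $y\mapsto\langle u_v,Ay\rangle$ over $Y$;
\item[(b)] $S$ is the union of $d$ linearly independent (possibly empty) subsets of $\R^J$.
\end{enumerate}
We denote by $N_d(H)$ the largest cardinality of a $d$--admissible set, over all fibers.
\end{definition}

Condition (a) asks that all points of $S$ be visible as vertices in one $d$--dimensional shadow of $Y$. Single vertices are admissible, and so are subsets of admissible sets. Note that $N_d(H)$ depends on $H$ only through its fibers.

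\begin{proposition}\label{pr:values}
One always has $N_d(H)\leq d(\kappa+1)$. Moreover:
\begin{enumerate}
\item $N_d(H)=1$ if and only if $\kappa=0$, and $N_d(H)=2$ if $\min\{d,\kappa\}=1$;
\item in the dark, $N_d(H)=J$ for all $d\geq2$;
\item for all $d,\kappa\geq2$, some $H$ with hidden dimension $\kappa$ has $N_d(H)=d(\kappa+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A fiber spans a linear space of dimension at most $\kappa+1$, so the bound follows from (b).

1. If $\kappa=0$, fibers are points. Otherwise some fiber is not a point. The maximizer and the minimizer of a generic linear form over it are distinct points of $\Delta(\cJ)$, hence are linearly independent, and they form an admissible pair. If $\kappa=1$, fibers have at most two vertices. If $d=1$, condition (a) allows at most two.

2. The only fiber is $\Delta(\cJ)$, and its vertices are linearly independent. Send the $j$--th vertex to $(j,j^2,0,\ldots,0)$ and take $u_m=(2m,-1,0,\ldots,0)$. The function $j\mapsto2mj-j^2$ is maximal only at $j=m$.

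3. Let $P\subset\R^\kappa$ be the convex hull of the points $(m,m^2,\ldots,m^\kappa)$, $1\leq m\leq d(\kappa+1)$. Write $P=\{\alpha_1\geq0,\ldots,\alpha_{J-1}\geq0\}$ with affine functions whose sum is at most $1$ on $P$, and set $\alpha_J=1-\sum_{j<J}\alpha_j$. As $P$ is bounded, $\alpha:\R^\kappa\to\R^J$ is injective, and $\alpha(P)=\alpha(\R^\kappa)\cap\Delta(\cJ)$.

Let $W$ be the direction of $\alpha(\R^\kappa)$, let $\Pi$ be the orthogonal projection onto $W^\perp$, and let $y_0$ be uniform. Since $y_0\in W^\perp$, the map $\Pi$ sends vectors of sum zero to vectors of sum zero. For small $\theta>0$, the formula $H(i,y)=y_0+\theta\,\Pi(y-y_0)$ thus defines a signaling structure with $\cH=\cJ$. Its hidden dimension is $\kappa$, and $\alpha(P)$ is one of its fibers. Choose $A$ linear with $A\alpha(z)=(z_1,z_2,0,\ldots,0)$. The vectors $u_m$ above show that the $d(\kappa+1)$ points give vertices satisfying (a). Any $\kappa+1$ of them are affinely independent (Vandermonde), so their images in $\Delta(\cJ)$ are linearly independent. This gives (b).
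\end{proof}

\section{Primal approachability of convex sets at a finite order}
\label{sec:convex}

\begin{theorem}\label{th:main}
For all games $(r,H)$, all closed convex sets $\cC\subseteq\R^d$, and all $k\geq\min\{I,N_d(H)\}$,
\begin{align*}
&\cC\text{ is $(r,H)$--approachable}\\
\iff\quad&\text{every half-space containing $\cC^k$ is one-shot $r^{(k)}$--approachable}.
\end{align*}
\end{theorem}

The proof needs two lemmas, which are proved in the appendix. The first is the standard linear-algebraic description of a union of matroids. It explains condition (b).

\begin{lemma}\label{lm:tensor}
Let $S\subset\R^J$ be finite. If the $d\times J$ matrices $(u_vv^\top)_{v\in S}$ are linearly independent for some $(u_v)\in(\R^d)^S$, then $S$ is a union of $d$ linearly independent sets. Conversely, if $S$ is such a union, these matrices are linearly independent for all $(u_v)$ in a dense open set.
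\end{lemma}

The second says that, after a slight enlargement of a convex set, the contacts of its boundary with a linear image of a given finite set are always independent.

\begin{lemma}\label{lm:generic}
Let $K\subset\R^d$ be non-empty, compact and convex, let $\delta>0$, and let $\cV\subset\R^J$ be finite. There is a smooth strictly convex function $g:\R^d\to\R$ such that:
\begin{enumerate}
\item $K\subseteq\{g<0\}$ and $\{g\leq0\}\subseteq\{d_K<\delta\}$;
\item whenever $A:\R^J\to\R^d$ is linear and $v_1,\ldots,v_n\in\cV$ are such that $Av_1,\ldots,Av_n$ are pairwise distinct zeros of $g$, the matrices $\nabla g(Av_\ell)\,v_\ell^\top$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The direct implication was noted after Proposition~\ref{pr:equiv}. Assume that $\cC$ is not approachable. By~\eqref{eq:dual} and convexity, there is a fiber $Y$, with vertex set $\cV$, such that the convex sets $\{x\in\Delta(\cI):r(x,v)\in\cC\}$, $v\in\cV$, have no common point. As $\Delta(\cI)$ has dimension $I-1$, Helly's theorem shows that at most $I$ of them already have none. By Proposition~\ref{pr:equiv}, \PC{I} fails. It remains to find an $n\leq N_d(H)$ such that \PC{n} fails.
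\medskip

\emph{Enlarging the target.}
Let $K$ be the intersection of $\cC$ with a closed ball centered at $0$, of radius at least $M$ and large enough to meet $\cC$. A payoff $r(x,y)$ lies in $\cC$ if and only if it lies in $K$. By compactness,
\[
\delta=\min_{x\in\Delta(\cI)}\ \max_{v\in\cV}\ d_K\bigl(r(x,v)\bigr)>0 .
\]
Let $g$ be given by Lemma~\ref{lm:generic}. In the space of linear maps from the linear span of $\cV$ to $\R^d$, consider
\[
\mathcal A=\{A:\ g(Av)\leq0\text{ for all }v\in\cV\},
\qquad
\mathcal X=\{r(x,\cdot):\ x\in\Delta(\cI)\}.
\]
Both sets are convex and compact, since $\{g\leq0\}$ is bounded. They are disjoint by the choice of $\delta$. For $c\in K$, the map $y\mapsto(\sum_jy_j)\,c$ satisfies all the constraints defining $\mathcal A$ strictly.
\medskip

\emph{One replica per contact point.}
Separate the two sets: there are a non-zero linear form $\Psi$ and a map $A^\star\in\mathcal A$ with
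\[
\Psi(A^\star)=\max_{\mathcal A}\Psi<\min_{\mathcal X}\Psi .
\]
Slater's condition holds, so the Karush--Kuhn--Tucker theorem gives multipliers $\lambda_v\geq0$, equal to zero unless $g(A^\star v)=0$, such that for all $A$,
\[
\Psi(A)=\sum_{v\in\cV}\lambda_v\,\bigl\langle\nabla g(A^\star v),\,Av\bigr\rangle .
\]
Let $p_1,\ldots,p_n$ be the distinct zeros of $g$ in $A^\star(\cV)$. We have $n\geq1$ because $\Psi\neq0$. Put
\[
u_\ell=\nabla g(p_\ell),\qquad T_\ell=\{v\in\cV:A^\star v=p_\ell\},\qquad\mu_\ell=\sum_{v\in T_\ell}\lambda_v ,
\]
and choose $y^\ell$ in the convex hull of $T_\ell$ with $\mu_\ell\,y^\ell=\sum_{v\in T_\ell}\lambda_vv$. Then $(y^1,\ldots,y^n)\in\NR_n$ and $A^\star y^\ell=p_\ell$. For every $x$, the convexity of $g$ and the equalities $g(p_\ell)=0$ give
\[
0<\Psi\bigl(r(x,\cdot)\bigr)-\Psi(A^\star)
=\sum_{\ell=1}^n\mu_\ell\,\langle u_\ell,\,r(x,y^\ell)-p_\ell\rangle
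\leq\sum_{\ell=1}^n\mu_\ell\,g\bigl(r(x,y^\ell)\bigr).
\]
So some $r(x,y^\ell)$ is outside $K$, hence outside $\cC$. By Proposition~\ref{pr:equiv}, \PC{n} fails.
\medskip

\emph{Counting the contact points.}
For $v\in\cV\setminus T_\ell$, strict convexity gives
\[
\langle u_\ell,\,A^\star v-p_\ell\rangle<g(A^\star v)\leq0 .
\]
Hence, for all $A$ close to $A^\star$, the maximizers of $v\mapsto\langle u_\ell,Av\rangle$ over $\cV$ belong to $T_\ell$. Also $u_\ell\neq0$, because $g$ takes negative values. We can therefore choose such an $A$ outside the finitely many hyperplanes $\{A:\langle u_\ell,A(v-w)\rangle=0\}$, where $\ell\leq n$ and $v\neq w$ are in $\cV$. Each form $y\mapsto\langle u_\ell,Ay\rangle$ then has a single maximizer $v_\ell$ over $Y$, and $v_\ell\in T_\ell$.

Extend $A$ and $A^\star$ linearly to $\R^J$. The set $S=\{v_1,\ldots,v_n\}$ has $n$ elements and satisfies (a). The points $A^\star v_\ell=p_\ell$ are distinct zeros of $g$, so the matrices $u_\ell v_\ell^\top$ are linearly independent by Lemma~\ref{lm:generic}. By Lemma~\ref{lm:tensor}, $S$ satisfies (b). Thus $n\leq N_d(H)$.
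\end{proof}

\section{Optimality of the order}
\label{sec:sharp}

\begin{theorem}\label{th:sharp}
Let $H$ be any signaling structure, let $d\geq1$, and let $2\leq n\leq N_d(H)$. Assume that $I\geq n+f+1$, or that $f=0$ and $I\geq n$. Then there are a payoff function $r:\cI\times\cJ\to\R^d$ and a closed convex set $\cC$ that satisfies \PC{n-1} and is not $(r,H)$--approachable.
\end{theorem}

Duplicating actions of the player increases $I$ without changing the fibers. Theorems~\ref{th:main} and~\ref{th:sharp} therefore give the exact order.

\begin{corollary}\label{cor:exact}
For all $H$ and $d$, consider the games with payoffs in $\R^d$ whose signaling structure has the same fibers as $H$. The smallest $k$ such that \PC{k} characterizes the approachable closed convex sets in all these games is $N_d(H)$.
\end{corollary}

If $\cI$ is held fixed as well, the smallest order is still $N_d(H)$ when $I\geq N_d(H)+f+1$. It is $\min\{I,N_d(H)\}$ in the dark, so the bound $I$ of Theorem~\ref{th:main} is also attained. In the remaining cases we only locate it between $I-f-1$ and $\min\{I,N_d(H)\}$.

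\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $S$ be a $d$--admissible set of $n$ vertices of a fiber $Y=Y_{\bh_0}$, with map $A$. We give the player one action for each $v\in S$, which is safe on $Y$ except near $v$. We add $f+1$ actions that deal with the other fibers and are of no help on $Y$.
\medskip

\emph{The game.}
The families $(u_v)$ satisfying (a) form a non-empty open set. By Lemma~\ref{lm:tensor}, we can choose one such that the matrices $u_vv^\top$ are linearly independent and $\sum_vu_v\neq0$. Put $b_w=\langle u_w,Aw\rangle$ and
\[
\cC=\bigl\{\omega\in\R^d:\ \langle u_w,\omega\rangle\leq b_w\text{ for all }w\in S\bigr\}\supseteq A(Y).
\]
By linear independence, there is for each $v\in S$ a $d\times J$ matrix $B_v$ with
\[
\langle u_v,B_vv\rangle=n,\qquad\langle u_w,B_vw\rangle=-1\quad\text{for }w\in S\setminus\{v\}.
\]
Fix $c_0\in\cC$ and a point $c_1$ with $\sum_w\langle u_w,c_1\rangle>\sum_wb_w$. Let $\psi_1,\ldots,\psi_f$ be affine coordinates on the affine hull of $\cF$, with origin $\bh_0$, and let $\psi_0=-\psi_1-\cdots-\psi_f$. Then $\max_m\psi_m(\bh)>0$ for every flag $\bh\neq\bh_0$.

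Label $n$ actions of the player by $v\in S$ and, if $f\geq1$, another $f+1$ actions by $m\in\{0,\ldots,f\}$. For constants $\varepsilon,\Lambda>0$ to be chosen, set
\[
r(v,y)=Ay+\varepsilon B_vy,
\qquad
r(m,y)=c_1+\Lambda\,\psi_m\bigl(\bH(y)\bigr)\,(c_0-c_1).
\]
These expressions are affine in $y\in\Delta(\cJ)$, so they define a payoff function. Any further action gets the same payoffs as one of the labeled actions.
\medskip

\emph{The set $\cC$ is not approachable.}
Consider $\sum_{w\in S}\bigl(\langle u_w,r(i,w)\rangle-b_w\bigr)$. For $i=v$ it equals $\varepsilon$. For $i=m$ it is positive, since $r(m,\cdot)=c_1$ on $Y$. By linearity it is positive for every mixed action $x$. So $\om(x,\bh_0)\not\subseteq\cC$ for all $x$, and~\eqref{eq:dual} applies.
\medskip

\emph{The set $\cC$ satisfies \PC{n-1}.}
Choose pairwise disjoint open neighborhoods $U_w$ of the points $w\in S$ in $\Delta(\cJ)$, so small that $\langle u_w,B_vy\rangle<0$ for all $y\in U_w$ and $v\neq w$. The inequality
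\begin{equation}\label{eq:strict}
\langle u_w,r(v,y)\rangle<b_w
\end{equation}
then holds for $y\in Y\cap U_w$ and $v\neq w$. On the compact set $Y\setminus U_w$ we have $\langle u_w,Ay\rangle<b_w$ by (a). We fix $\varepsilon$ small enough for~\eqref{eq:strict} to hold there, for all $v$ and $w$. Consequently, if $y\in Y\setminus U_v$, then~\eqref{eq:strict} holds for every $w$. The compact sets
\[
Z_v=\bigl\{y\in\Delta(\cJ)\setminus U_v:\ \langle u_w,r(v,y)\rangle\geq b_w\text{ for some }w\in S\bigr\}
\]
are thus disjoint from $Y$. If $f=0$ they are empty. Otherwise we fix $\Lambda$ such that $\Lambda\max_m\psi_m(\bH(y))\geq1$ for all $y\in\bigcup_vZ_v$.

Now let $y^1,\ldots,y^{n-1}$ have a common flag $\bh$. Some $U_v$ contains none of them. If none of them is in $Z_v$ either, then $r(v,y^\ell)\in\cC$ for all $\ell$. Otherwise $\Lambda\psi_m(\bh)\geq1$ for some $m$. Let $x$ be the mixture of the action $m$, with weight $1/(\Lambda\psi_m(\bh))$, and of the uniform distribution on $\{0,\ldots,f\}$. Since $\psi_0+\cdots+\psi_f=0$, we get $r(x,y^\ell)=c_0\in\cC$ for all $\ell$. This proves (ii) of Proposition~\ref{pr:equiv}.
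\end{proof}

\section{Intermezzo: what a lower order guarantees}
\label{sec:approx}

The factor $d$ in the order $d(\kappa+1)$ is needed only for an exact characterization. We show this by sampling, as is done to find sparse near-optimal strategies in matrix games \citep{Alt94,LY94}.

\begin{proposition}\label{pr:approx}
If a closed convex set $\cC$ satisfies \PC{k}, then $\{d_\cC\leq\varepsilon_k\}$ is $(r,H)$--approachable, where
\[
\varepsilon_k=2M\sqrt{\frac{\min\{\kappa+1,\ 2\ln I\}}{k}}\,.
\]
\end{proposition}

\begin{proof}
The set $K=\{c\in\cC:\|c\|\leq M\}$ still satisfies (ii) of Proposition~\ref{pr:equiv}. Fix a fiber $Y$. By~\eqref{eq:dual}, it suffices to bound $\delta=\min_x\max_{y\in Y}d_K(r(x,y))$ by $\varepsilon_k$.

For $\|u\|\leq1$ and $y\in Y$, let $F_x(u,y)=\langle u,r(x,y)\rangle-\phi_K(u)$, so that $d_K(r(x,y))=\max_uF_x(u,y)$. This function is continuous, and linear in $x$. The min-max theorem gives a random pair $(u,y)$ with $\E F_x(u,y)\geq\delta$ for all $x$. Draw $k$ independent copies $(u_\ell,y^\ell)$. By (ii), some $x$ has $F_x(u_\ell,y^\ell)\leq0$ for all $\ell$. Hence
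\[
\delta\leq\E\max_x\Bigl(\E F_x(u,y)-\frac1k\sum_{\ell=1}^kF_x(u_\ell,y^\ell)\Bigr).
\]
The maximum is attained at a pure action and $|F_x|\leq2M$. Hoeffding's lemma therefore bounds the right-hand side by $2M\sqrt{2\ln I/k}$.

For the other bound, let $\Sigma=\E[yy^\top]$ and write $y=\Sigma^{1/2}z$ with $z$ in the range of $\Sigma$. Then $\E\|z\|^2=\operatorname{rank}\Sigma\leq\kappa+1$. Let $R_x$ be the matrix of $r(x,\cdot)$. The term $\langle u,r(x,y)\rangle$ is the Frobenius product of $uz^\top$ with $R_x\Sigma^{1/2}$, and the squared Frobenius norm of the latter is $\E\|r(x,y)\|^2\leq M^2$. By the Cauchy--Schwarz inequality and independence, this term contributes at most $M\sqrt{(\kappa+1)/k}$. The term $\phi_K(u)$ contributes at most $M/\sqrt k$.
\end{proof}

\section{Primal approachability of general closed sets}
\label{sec:closed}

Without convexity, the characterization~\eqref{eq:dual} is no longer available. The replicated games still describe approachability, provided that all orders are used.

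\begin{theorem}\label{th:closed}
For all games $(r,H)$ and all closed sets $\cE\subseteq\R^d$,
\begin{align*}
&\cE\text{ is $(r,H)$--approachable}\\
\iff\quad&\text{for every $k\geq1$, the set $\cE^k$ contains a $B$--set for $r^{(k)}$}.
\end{align*}
\end{theorem}

The key point is that the player can simulate finitely many replicas in such a way that, at any time, one of them has nearly the true average payoff. He does not need to know which one.

\begin{lemma}\label{lm:select}
For each $\eta>0$, there are an integer $k$, depending only on $d$ and $\eta$, and maps $\xi^1,\ldots,\xi^k$ on $\Delta(\cI)\times\cF$, with $\xi^\ell(x,\bh)\in Y_{\bh}$, such that the following holds. For every finite sequence $(x_b,y_b)_{b\leq m}$ of mixed actions, some $\ell$ satisfies
\[
\Bigl\|\frac1m\sum_{b=1}^mr(x_b,y_b)-\frac1m\sum_{b=1}^mr\bigl(x_b,\xi^\ell(x_b,\bH(y_b))\bigr)\Bigr\|\leq3M\eta .
\]
\end{lemma}

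\begin{proof}
Let $U$ be a finite $\eta$--net of the unit sphere, and let $Q$ be a finite $\eta$--net of $\Delta(U)$ for the $\ell^1$--norm. For $u\in U$, let $\zeta^u(x,\bh)$ maximize $\langle u,r(x,\cdot)\rangle$ over $Y_{\bh}$. The maps $\xi^\ell$ are the combinations $\sum_uq_u\zeta^u$, for $q\in Q$.

Let $z$ be the first average in the statement, and let $z_u$ be the second one with $\zeta^u$ in place of $\xi^\ell$. By construction, $\langle u,z-z_u\rangle\leq0$. For any unit vector $u'$, a nearest $u\in U$ thus gives $\langle u',z-z_u\rangle\leq2M\eta$. It follows that $z$ is within $2M\eta$ of the convex hull of the $z_u$. Each point of this hull is within $M\eta$ of $\sum_uq_uz_u$ for some $q\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
\emph{Direct implication.}
By the theorem of Hou and Spinat, it suffices to approach $\cE^k$ in the replicated game. Let $\sigma$ satisfy~\eqref{eq:def}. After observing $\by_t$, the player privately draws a signal $s_t$ from $H(i_t,y^\ell_t)$, a law that does not depend on $\ell$. He applies $\sigma$ to his actions and to these signals. By Kuhn's theorem this amounts to a behavioral strategy.

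Fix a strategy of Nature and an index $\ell$. The law of $(i_t,\by_t,s_t)_{t\geq1}$ is unchanged if $s_t$ is produced by drawing first $j_t$ from $y_t^\ell$ and then $s_t$ from $H(i_t,j_t)$. Given the whole past, $i_t$ and $j_t$ are independent, and the law of $i_t$ is prescribed by $\sigma$. Both facts remain true given only the past values of $(i,s,j)$. Hence $(i_t,s_t,j_t)_{t\geq1}$ has law $\mathbb{P}_{\sigma,\tau}$ for some strategy $\tau$ of the original game.

The differences $r(i_t,j_t)-r(i_t,y_t^\ell)$ are bounded martingale increments. Combine~\eqref{eq:def} with the Hoeffding--Azuma inequality and a union bound over time. With probability at least $1-2\varepsilon$, the average payoff of replica $\ell$ stays within $2\varepsilon$ of $\cE$ from some stage on, and this stage does not depend on Nature's strategy. A union bound over $\ell$ concludes, since $\varepsilon$ is arbitrary.
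\medskip

\emph{Converse implication: the strategy.}
Fix $\varepsilon>0$, apply Lemma~\ref{lm:select} with $\eta=\varepsilon/(3M)$, and let $\cB\subseteq\cE^k$ be a $B$--set. Flags are estimated on blocks in the usual way \citep[see, e.g.,][]{LMS08}. Blocks have a fixed length $L$. In block $b$, the player draws his actions independently from $x'_b=(1-\gamma)x_b+\gamma\,\mathrm{unif}$, where $x_b$ is specified below and $\gamma\in(0,1)$. He then computes the Euclidean projection $\widehat\bh_b$ onto $\cF$ of
\begin{equation}\label{eq:est}
\frac1L\sum_{t\in\text{block }b}\biggl(\frac{\mathbf 1\{i_t=i,\ s_t=s\}}{x'_b(i)}\biggr)_{i\in\cI,\,s\in\cH},
\end{equation}
and records the simulated payoff
\[
w_b=r^{(k)}\Bigl(x_b,\bigl(\xi^\ell(x_b,\widehat\bh_b)\bigr)_{\ell\leq k}\Bigr).
\]
The action $x_1$ is arbitrary, and $x_{b+1}$ is given by~\eqref{eq:Bset} for $\cB$ and $r^{(k)}$ at $z=\overline w_b$, with nearest point $\pi_b$. Blackwell's computation gives
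\[
(b+1)^2\,d_\cB(\overline w_{b+1})^2\leq b^2\,d_\cB(\overline w_b)^2+\|w_{b+1}-\pi_b\|^2 .
\]
The last term is bounded in terms of $M$, $k$ and $\cB$ only. So there is a constant $c$ such that, on every play, each of the $k$ components of $\overline w_m$ is within $c/\sqrt m$ of $\cE$.
\medskip

\emph{Converse implication: the true payoffs.}
Let $\widetilde y_b$ be the empirical distribution of Nature's actions in block $b$, and let $y_b$ be its Euclidean projection onto $Y_{\widehat\bh_b}$. The distance from a point to the solution set of a feasible linear system is at most a constant times the residual, and the constant depends only on the matrix of the system \citep{Hof52}. Thus $\|\widetilde y_b-y_b\|_1\leq c_H\|\bH(\widetilde y_b)-\widehat\bh_b\|$, where $c_H$ depends only on $H$.

Let $e_b\in[0,2M]$ be the distance between $r(x_b,y_b)$ and the true average payoff of block $b$. Given the past and $j_t$, the payoff $r_t$ has mean $r(x'_b,j_t)$, and the $t$--th summand of~\eqref{eq:est} has mean $\bH(j_t)$ and norm at most $I/\gamma$. Martingale increments are orthogonal, and projecting onto $\cF$ does not increase the distance to $\bH(\widetilde y_b)$. Therefore
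\[
\E[e_b\mid\text{earlier blocks}]\leq\frac M{\sqrt L}+2M\gamma+\frac{Mc_HI}{\gamma\sqrt L}.
\]
Choose $\gamma$, and then $L$, so that this is at most $\varepsilon$. By the Hoeffding--Azuma inequality and a union bound, there is an $m_0$, independent of Nature's strategy, such that with probability at least $1-\varepsilon$ we have $\overline e_m\leq2\varepsilon$ for all $m\geq m_0$. On this event, Lemma~\ref{lm:select} applied to $(x_b,y_b)_{b\leq m}$ gives, for $m\geq m_0$ and $mL\leq n<(m+1)L$,
\[
d_\cE(\overline r_n)\leq\frac{2M}m+2\varepsilon+\varepsilon+\frac c{\sqrt m}.
\]
This is less than $4\varepsilon$ for all large $m$.
\end{proof}

\subsection*{Convexity is needed for a finite order}

\begin{proposition}\label{pr:nocollapse}
Consider the game in the dark with $\cI=\{-1,1\}^2$, $\cJ=\{0,1\}$ and $r(i,j)=(i,j)\in\R^3$. For every $k$, there is a compact set $\cE$ that is not approachable, although $\cE^k$ contains a $B$--set for $r^{(k)}$.
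\end{proposition}

In this game $\kappa=1$, so the order $2$ is enough for all convex targets.

\begin{proof}
Let $m=k+1$ and $\eta=1/(10m^2)$. Draw $m$ distinct horizontal segments and $m$ distinct vertical segments across the square $[0,\eta/2]^2$. Call their $m^2$ crossings \emph{nodes}. Give each node $p$ a height $z_p\in[0,1]$, so that the heights are at least $10\eta$ apart. Set
\[
\cE=\bigcup_{\text{segments }D}D\times\bigl\{z\in[0,1]:\ |z-z_p|\geq\eta\text{ for all nodes }p\in D\bigr\}.
\]

For each $a\in[-1,1]^2$, some point $(a,z_p)$ lies outside $\cE$. Indeed, take $p=a$ if $a$ is a node, a node of the segment through $a$ if there is exactly one such segment, and any node otherwise. By compactness, $\min_a\max_pd_\cE(a,z_p)>0$. In the replicated game of order $m^2$, Nature can use a stationary strategy under which replica $p$ has mean $z_p$. So $\cE^{m^2}$ is not approachable in that game, and by Theorem~\ref{th:closed}, $\cE$ is not approachable.

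We now approach $\cE^k$ in the replicated game of order $k$. The \emph{height} of a replica is the third coordinate of its average payoff. Call a segment \emph{free} if the heights of all replicas are at distance at least $5\eta$ from the heights of all its nodes. A replica can be closer than $5\eta$ to at most one $z_p$. Since $m>k$, there is always a free horizontal segment and a free vertical one.

Let $n_0=1/\eta$ and $n_{q+1}=n_q+\lceil\eta n_q\rceil$, so that $\eta n_q\leq n_{q+1}-n_q\leq2\eta n_q$. After stage $n_q$, the player selects a free segment $D_q$, horizontal for even $q$ and vertical for odd $q$. Let $D_{-2}$ be any horizontal segment, let $D_{-1}$ be any vertical one, and let $p_q$ be the crossing of $D_{q-1}$ and $D_q$. Denote by $a_t\in[-1,1]^2$ the mean of the player's mixed action at stage $t$. He uses $a_t=p_{-1}$ for $t\leq n_0$, and
\[
a_t=p_{q-1}+\frac{n_{q+1}}{n_{q+1}-n_q}\,(p_q-p_{q-1})\qquad\text{for }n_q<t\leq n_{q+1}.
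\]
This is feasible, because $\|a_t\|_\infty\leq(\eta/2)(2+1/\eta)\leq1$.

Between stages $n_q$ and $n_{q+1}$, the average $\overline a_n$ moves from $p_{q-1}$ to $p_q$ along $D_{q-1}$. For $q\geq1$, this segment was free at stage $n_{q-1}$, and the heights have since moved by at most $4\eta$. Hence, for all $n\geq n_1$, the pair formed by $\overline a_n$ and the height of any replica belongs to $\cE$. By the Hoeffding--Azuma inequality, the difference between $\overline a_n$ and the average of the realized actions tends to $0$ almost surely, uniformly in Nature's strategy. So $\cE^k$ is approachable, and it contains a $B$--set.
\end{proof}

\section*{Appendix}

\subsection*{Proofs of the two lemmas of Section~\ref{sec:convex}}

\begin{proof}[Proof of Lemma~\ref{lm:tensor}]
Order $S$, and let $e_1,\ldots,e_d$ be the canonical basis of $\R^d$. A family of matrices is linearly independent if and only if its exterior product is non-zero. By multilinearity,
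\[
\bigwedge_{v\in S}u_vv^\top=\sum_{c:S\to\{1,\ldots,d\}}\Bigl(\prod_{v\in S}\langle u_v,e_{c(v)}\rangle\Bigr)\bigwedge_{v\in S}e_{c(v)}v^\top .
\]
The matrix $e_av^\top$ has $v$ in row $a$ and zeros elsewhere. So the exterior product indexed by $c$ is non-zero if and only if each class $c^{-1}(a)$ is linearly independent. If the left-hand side is non-zero, such a $c$ must exist. Conversely, if such a $c$ exists, the left-hand side is a polynomial function of $(u_v)$ that does not vanish at $u_v=e_{c(v)}$. It is then non-zero on a dense open set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:generic}]
Let $g_0$ be the convolution of $d_K$ with a smooth probability density supported in the ball of center $0$ and radius $\delta/8$. It is smooth and convex, and $|g_0-d_K|\leq\delta/8$. Choose $\eta>0$ such that $\eta\|z\|^2\leq\delta/8$ on $K$. For a polynomial $\theta$ on $\R^d$ of degree at most $|\cV|$, set
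\[
g^\theta(z)=g_0(z)+\eta\|z\|^2-\frac\delta2+\theta(z)\,e^{-\|z\|^2}.
\]
These polynomials form a finite-dimensional space. There is thus an open neighborhood $\Theta$ of $0$ on which, uniformly in $z$, the last term is bounded by $\delta/8$ in absolute value and its Hessian by $\eta$ in operator norm. For $\theta\in\Theta$, the Hessian of $g^\theta$ is at least $\eta$ times the identity, so $g^\theta$ is strictly convex. Moreover $g^\theta\leq-\delta/8$ on $K$, and $g^\theta(z)\leq0$ implies $d_K(z)\leq3\delta/4$. This is property~1.

For property~2, we use the parametric transversality theorem \citep[Chapter~2, Section~3]{GP74}. It states that if $\Theta$ and $O$ are open subsets of Euclidean spaces and $0$ is a regular value of a smooth map $G:\Theta\times O\to\R^n$, then $0$ is a regular value of $G(\theta,\cdot)$ for almost every $\theta$.

Fix distinct $v_1,\ldots,v_n\in\cV$. Let $O$ be the open set of $d\times J$ matrices $A$ for which $Av_1,\ldots,Av_n$ are pairwise distinct, and let $G(\theta,A)=\bigl(g^\theta(Av_\ell)\bigr)_{\ell\leq n}$. Polynomials of degree at most $|\cV|$ can take arbitrary values at $n$ distinct points. Hence the differential of $G$ with respect to $\theta$ is onto everywhere. So, for almost every $\theta$, the differential of $G(\theta,\cdot)$ is onto at each of its zeros $A$. This means that the gradients of its components, which are the matrices $\nabla g^\theta(Av_\ell)\,v_\ell^\top$, are linearly independent. There are finitely many tuples $(v_1,\ldots,v_n)$, so some $\theta\in\Theta$ works for all of them. We take $g=g^\theta$.
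\end{proof}

\end{document}
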